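\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mu^{\dagger}}

\title{Regret of KL-UCB-Transfer with Adaptively Collected Prior Data:\\ A Short Proof by Two Maximal Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner may inherit observations that an unknown adaptive policy gathered in a related environment. For rewards in $[0,1]$, Prevost, Mathieu, Radji and Maillard (2026) proved that KL-UCB-Transfer deducts the information in these observations from the usual $\ln T$ exploration cost.

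We give a short, self-contained proof of their theorem, including its misspecified and multi-source forms. The proof consists of two maximal inequalities, derived from those of Doob and Ville, and a pathwise count of pulls. It quotes no concentration result for $\Kinf$ and takes no union bound over sample sizes. For the same algorithm and assumptions, it lowers the remainder from $O((\ln T)^{4/5}(\ln\ln T)^{1/5})$ to $O(\sqrt{\ln T})$. We also reprove their lower bound, in a stronger form that matches the upper bound without any concentration assumption on the prior sample sizes, outside one boundary case.
\end{abstract}

\section{Introduction}

In a stochastic bandit, a good learner keeps sampling a suboptimal arm until it holds about $\ln T$ units of evidence against that arm. Observations from a related environment can supply part of this evidence. When they were collected by another learner, however, their number is random, depends on their values, and may be arbitrarily large.

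\citet{PMRM26} study this problem for bounded rewards. Their main theorem bounds the regret of \texttt{KL-UCB-Transfer} for every source policy. Their proof starts from concentration inequalities for the divergence $\Kinf$ at a fixed sample size, and much of its length goes into passing from fixed to random sizes.

We avoid that passage. To each infinite stream of rewards we attach two random variables. The first, $W$, measures the largest false evidence that the stream ever produces against a level below its mean. The second, $V$, measures the largest amount by which true evidence ever lags behind linear growth. Both are suprema over all sample sizes, so neither depends on the source policy or on the learner.

\paragraph{Our contributions}
\begin{enumerate}
\item[(i)] \textbf{Regret upper bound.} We prove the main theorem of \citet{PMRM26}, in its well-specified form (Theorem~\ref{thm:regret}) and its general form (Theorem~\ref{thm:general}), from one short lemma on $W$ and one on $V$. The remainder is explicit and of order $\sqrt{\ln T}$.
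\item[(ii)] \textbf{A maximal inequality.} The lemma on $W$ is the key step. We show that the exponentiated empirical divergence is dominated, at all sample sizes at once, by conditional expectations of a single random variable whose mean is a geometric series (Lemma~\ref{lem:W}).
\item[(iii)] \textbf{Extension to multiple sources.} The multi-source theorem follows with no further lemma (Theorem~\ref{thm:multi}).
\item[(iv)] \textbf{Lower bound.} Taking suprema over sample sizes also gives a short proof of a stronger lower bound (Theorem~\ref{thm:lower}). This part is independent of the others.
\end{enumerate}

\paragraph{Outline} Section~\ref{sec:related} places the argument in the literature and Section~\ref{sec:formulation} fixes the model. The lower bound is in Section~\ref{sec:lower}, the algorithm in Section~\ref{sec:algo}, and the upper bounds in Sections~\ref{sec:regret}--\ref{sec:multi}. Appendices~\ref{app:useful} and~\ref{app:general} contain the whole proof of the main theorem.

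\section{Related work and context}\label{sec:related}

Table~\ref{tab:compare} compares our proof of Theorem~\ref{thm:general} with the original one, which is the only other proof we know.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs, textbook probability aside.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{PMRM26} & This paper\\
\midrule
Lemmas on $\Kinf$ quoted without proof & 4, including 2 on concentration & 0\\
Lemmas proved & 8 & 4, of which 2 are classical\\
Further lemmas for several sources & 3 & 0\\
Union bounds over sample sizes & Yes & No\\
Separate cases for small and large prior samples & Yes & No\\
Order of the remainder & $(\ln T)^{4/5}(\ln\ln T)^{1/5}$ & $(\ln T)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Classical multi-armed bandits}
Problem-dependent lower bounds are due to \citet{LR85} and \citet{BK96}, and our lower bound adapts their change of measure. The dual formula for $\Kinf$ comes from \citet{HT10,HT15}. Empirical KL-UCB was analyzed by \citet{CGMMS13} for finite supports and by \citet{GHMS22} for all distributions on $[0,1]$. From these works we take the split of the rounds according to the index of the optimal arm, and the idea of freezing the optimal dual variable to bound $\Kinf$ from below. Lemma~\ref{lem:V} combines the latter with the bound of \citet{K64} on the maximum of a random walk. For Bernoulli rewards, \citet[Chapter~10]{LS20} also control the optimal arm through a supremum over sample sizes.

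\paragraph{Deviations of $\Kinf$}
\citet{AJK21} give a time-uniform inequality whose threshold grows logarithmically with the sample size. At a fixed sample size, \citet{MRSWW26} and \citet{ZD26} show that no such correction is needed. The expansion of the dual objective in elementary symmetric polynomials, which we use in \eqref{eq:dom}, is the one in Theorem~3.3 of \citet{MRSWW26}. They fix the sample size and vary the degree, and we do not use their probabilistic inequality. We vary the sample size and use the classical fact that U-statistics are reverse martingales \citep{B66}. \citet{MR23} apply reverse martingales to other empirical divergences. Constant thresholds for separated hypotheses go back to \citet{L73}; see also \citet{SRR21}.

\paragraph{Closest related work}
\citet{CL24} study offline data with a known bias bound. \citet{PMM25} introduce \texttt{KL-UCB-Transfer} for Gaussian rewards and fixed prior sample sizes. The model below, the index for bounded rewards, the level $\md$ and the leading terms of all three upper bounds are those of \citet{PMRM26}. We also keep one step of their proof: for the optimal arm, condition on the source and pay an exponential moment of its evidence.

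\paragraph{Gap with the literature}
A fixed-size inequality, however sharp, still has to be summed over the possible sample sizes. A growing threshold does not apply directly either, since the index has no term that grows with the prior sample size. Lemma~\ref{lem:W} gives a threshold that is constant in the sample size, and its proof also gives the exponential moment.

\section{Problem formulation}\label{sec:formulation}

\subsection{Classical setting}

There are $K\ge2$ arms. Arm $k$ has a distribution $\nu_k$ on $[0,1]$ with mean $\mu_k<1$, and arm $1$ is the unique optimal arm. The learner pulls $a_t$ in round $t$, and $N_k(T)$ counts the pulls of arm $k$ in the first $T$ rounds. The regret is $\sum_k(\mu_1-\mu_k)\E[N_k(T)]$, so we study $\E[N_a(T)]$ for a suboptimal arm $a$.

For a distribution $P$ on $[0,1]$ and a real $m<1$, let
\[
\Kinf(P,m):=\inf\{\KL(P,Q): Q\text{ is a distribution on }[0,1]\text{ with mean}>m\}.
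\]
This is finite and nondecreasing in $m$. It vanishes if $m$ is at most the mean of $P$, and is positive otherwise by Pinsker's inequality.

\subsection{Transfer learning setting}

Each arm also has a source distribution $\nu'_k$ on $[0,1]$, with mean $\mu'_k<1$, and a known tolerance $L_k\ge0$. We use the usual representation by reward streams. For each $k$, the target stream $(X_{k,j})_{j\ge1}$ is i.i.d.\ from $\nu_k$ and the source stream $(X'_{k,j})_{j\ge1}$ is i.i.d.\ from $\nu'_k$. All streams are independent. The $j$-th online pull of arm $k$ returns $X_{k,j}$.

\paragraph{Prior data} The learner starts with the first $N'_k$ entries of each source stream. The finite counts $N'_k$ are chosen by an unknown policy $\pi'$ that does not see the target streams. They may depend on the source rewards and on $T$. We write $\hat\nu_{k,n}$ and $\hat\nu'_{k,n}$ for the empirical distributions of the first $n$ entries of the two streams. A term $n\Kinf(\hat\nu_{k,n},m)$ or $n\Kinf(\hat\nu'_{k,n},m)$ is zero when $n=0$. Expectations are over all the randomness, including that of the source.

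\section{Lower bound}\label{sec:lower}

Call $(\nu,\nu')$ \emph{admissible} if $|\mu_k-\mu'_k|\le L_k$ for all $k$. As in \citet{PMRM26}, a learner is \emph{consistent} if $\E[N_k(T)]=o(T^\alpha)$ for every admissible pair, every source policy, every suboptimal arm $k$ and every $\alpha>0$.

\begin{theorem}\label{thm:lower}
Consider a consistent learner, an admissible pair, a source policy that plays a bandit game for $T'=f(T)$ rounds, and a suboptimal arm $a$. In the boundary case $\mu'_a=\mu_1-L_a$, assume also that $\E[N'_a]=O(\ln T)$. Then
\[
\E[N_a(T)]\ge\frac{\E\big[(\ln T-N'_a\Kinf(\nu'_a,\mu_1-L_a))_+\big]}{\Kinf(\nu_a,\mu_1)}-o(\ln T).
\]
\end{theorem}
\noindent(See Appendix~\ref{app:lower} for the proof.)

\paragraph{Comparison with the earlier bound} Moving the expectation inside the positive part, by Jensen's inequality, gives part~(i) of the lower bound of \citet[Section~4.2]{PMRM26}. If $\mu'_a>\mu_1-L_a$, the numerator is $\ln T$, which gives their part~(ii).

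\section{Algorithm KL-UCB-Transfer}\label{sec:algo}

In round $t>K$, the evidence that arm $k$ has mean below a level $m<1$ is
\[
I_k(t,m):=N_k(t-1)\,\Kinf(\hat\nu_{k,N_k(t-1)},m)+N'_k\,\Kinf(\hat\nu'_{k,N'_k},m-L_k).
\]
After one pull of each arm, \texttt{KL-UCB-Transfer} pulls in round $t$ an arm that maximizes
\[
U_k(t):=\sup\{m<1: I_k(t,m)\le\delta_t\},\qquad \delta_t:=\ln t+\ln\ln t.
\]
Ties may be broken in any way. The function $I_k(t,\cdot)$ is nondecreasing, and it is continuous by Lemma~\ref{lem:shift}. Hence, for $m<1$,
\begin{equation}\label{eq:index}
U_k(t)\ge m\iff I_k(t,m)\le\delta_t.
\end{equation}

\section{Regret upper bound}\label{sec:regret}

\begin{theorem}\label{thm:regret}
Assume that $|\mu_k-\mu'_k|<L_k$ for all $k$. For every source policy, every suboptimal arm $a$ and every $T\ge3$, \texttt{KL-UCB-Transfer} satisfies
\[
\E[N_a(T)]\le\frac{\E\big[(\ln T-N'_a\Kinf(\nu'_a,\mu_1-L_a))_+\big]}{\Kinf(\nu_a,\mu_1)}+O(\sqrt{\ln T}),
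\]
with an implied constant that depends only on $\nu$, $\nu'$ and $L$.
\end{theorem}
This is the case $\md=\mu_1$ of Theorem~\ref{thm:general} below. The numerator equals $\ln T$ when $\mu'_a\ge\mu_1-L_a$, so the statement contains both parts of the theorem of \citet[Section~6]{PMRM26}.

\paragraph{Comparison with the lower bound} Theorems~\ref{thm:lower} and~\ref{thm:regret} have the same leading term. Away from the boundary $\mu'_a=\mu_1-L_a$, \citet{PMRM26} obtained matching bounds when $\E|N'_a-\E N'_a|=o(\ln T)$, and asked whether a gap remains without this condition. The two theorems show that it does not.

\section{Robustness to misspecification of $L$}\label{sec:robust}

The general theorem assumes no bound on $|\mu_k-\mu'_k|$. To state its remainder we use one constant. For $m<\mu$, let $w(\mu,m):=1$ if $m\le0$, and
\[
w(\mu,m):=\frac{\mu}{\mu-m}\left(1-\frac{(1-\mu)^{m/\mu}}{1-m}\right)^{-1}\quad\text{if }m>0.
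\]
It is positive and finite, since $(1-\mu)^{m/\mu}<1-m$ by Bernoulli's inequality.

\begin{theorem}\label{thm:general}
Let $a$ be a suboptimal arm and let $\md\in(\mu_a,\mu_1]$ satisfy $\md<\mu'_1+L_1$. Put
\[
d:=\Kinf(\nu_a,\md)>0,\qquad d':=\Kinf(\nu'_a,\md-L_a)\ge0.
\]
For every source policy and every $T\ge3$, \texttt{KL-UCB-Transfer} satisfies
\[
\E[N_a(T)]\le\frac{\E\big[(\ln T-N'_ad')_+\big]}{d}+1+\left(\frac3d+\frac{4}{\kappa d}+\frac{2C}{\kappa}\right)\sqrt{\ln T}.
\]
Here $C:=w(\mu'_1,\md-L_1)$ and $\kappa:=(1-\md)d_*/4$, where $d_*$ is the smallest positive number among $1,d,d'$.
\end{theorem}
\noindent(See Appendix~\ref{app:general} for the proof.)

The leading term never exceeds $(\ln T)/d$, so both inequalities of the theorem of \citet[Section~7]{PMRM26} follow.

\section{Extension to multiple independent sources}\label{sec:multi}

Let there be sources $i=2,\dots,M$, with distributions $\nu^{(i)}_k$, counts $N^{(i)}_k$ and tolerances $L^{(i)}_k\ge0$. All streams are again independent. The source term of $I_k(t,m)$ is replaced by the sum of the $M-1$ corresponding terms.

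\begin{theorem}\label{thm:multi}
Let $a$ be a suboptimal arm and let $\md\in(\mu_a,\mu_1]$ satisfy $\md<\mu_1^{(i)}+L_1^{(i)}$ for all $i$. Put $d:=\Kinf(\nu_a,\md)$ and $d^{(i)}:=\Kinf(\nu^{(i)}_a,\md-L^{(i)}_a)$. For all source policies and every $T\ge3$, \texttt{KL-UCB-Transfer} satisfies
\[
\E[N_a(T)]\le\frac{\E\big[(\ln T-\sum_{i=2}^MN^{(i)}_ad^{(i)})_+\big]}{d}+1+\left(\frac3d+\frac{2M}{\kappa d}+\frac{2C}{\kappa}\right)\sqrt{\ln T}.
\]
Here $C:=\prod_{i=2}^Mw(\mu^{(i)}_1,\md-L^{(i)}_1)$ and $\kappa:=(1-\md)d_*/4$, where $d_*$ is the smallest positive number among $1,d,d^{(2)},\dots,d^{(M)}$.
\end{theorem}
\noindent(See Appendix~\ref{app:multi} for the proof.)

We have $d^{(i)}>0$ exactly when $\mu_a^{(i)}+L_a^{(i)}<\md$. The sum is therefore the sum over informative sources in \citet[Section~8]{PMRM26}.

\section{Conclusion}

Once the evidence in a reward stream is controlled at all sample sizes simultaneously, the adaptivity of the source policy needs no separate treatment. This shortens the analysis of \texttt{KL-UCB-Transfer} and improves its remainder. We do not determine the best second-order term. We also do not settle the optimal rate at the boundary $\mu'_a=\mu_1-L_a$ when $\E[N'_a]/\ln T$ is unbounded, a case that the earlier lower bound excludes as well.

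\appendix

\section{Useful lemmas}\label{app:useful}

We use the following textbook inequalities \citep[Chapter~4]{D19}, valid for $x>0$ and $p>1$.
\begin{itemize}
\item \emph{Ville.} A nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.
\item \emph{Doob.} If $R\ge0$ is integrable and $(\mathcal G_n)$ is a monotone sequence of $\sigma$-fields, then $R^*:=\sup_n\E[R\mid\mathcal G_n]$ satisfies $\P(R^*>x)\le\E[R]/x$ and $\|R^*\|_p\le\frac p{p-1}\|R\|_p$. (For a decreasing sequence, apply the usual statement to $\mathcal G_N\subset\dots\subset\mathcal G_1$ and let $N\to\infty$.)
\end{itemize}

The next two lemmas are classical and deterministic \citep{HT10,HT15,GHMS22}. We include their proofs for completeness. In both, $P$ is a distribution on $[0,1]$, $m<1$, $X\sim P$ and $Z:=(1-X)/(1-m)$.

\begin{lemma}[Dual formula]\label{lem:dual}
We have $\Kinf(P,m)=\max_{u\in[0,1]}\E\ln(1-u+uZ)$, and every maximizer $u$ satisfies $\E[(1-u+uZ)^{-1}]\le1$.
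\end{lemma}
\begin{proof}
The objective is upper semicontinuous by Fatou's lemma, so it has a maximizer $u$. The maximum is nonnegative, so $G:=1-u+uZ$ is almost surely positive and $\ln G$ is integrable. For $H\in\{1,Z\}$ and $s\in(0,1/2]$, comparing $G$ with $(1-s)G+sH$ gives $\E[s^{-1}\ln(1-s+sH/G)]\le0$. The integrand is at least $-2$, so Fatou's lemma as $s\to0$ gives $\E[1/G]\le1$ and $\E[Z/G]\le1$.

Take the measure with density $1/G$ with respect to $P$, and put its missing mass at the point $1$. The resulting distribution $Q$ has $\KL(P,Q)\le\E\ln G$. It also has $\E_Q[Z]\le1$, that is, mean at least $m$. Mixing in an arbitrarily small mass at $1$ makes the mean exceed $m$, so $\Kinf(P,m)\le\E\ln G$. Conversely, for any $Q$ with mean above $m$, Jensen's inequality gives $\E\ln G-\KL(P,Q)\le\ln\E_Q[G]\le0$.
\end{proof}

\begin{lemma}\label{lem:shift}
For $\eps>0$, we have $\Kinf(P,m-\eps)\ge\Kinf(P,m)-\eps/(1-m)$.
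\end{lemma}
\begin{proof}
Replacing $m$ by $m-\eps$ divides $Z$ by $r:=1+\eps/(1-m)$. Now use Lemma~\ref{lem:dual} with $1-u+uZ/r\ge(1-u+uZ)/r$ and $\ln r\le r-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Both maximal inequalities concern a single i.i.d.\ stream $X_1,X_2,\dots$ with distribution $P$ on $[0,1]$, mean $\mu$ and empirical distributions $\hat P_n$. In both, $\eps\in(0,1]$.

\begin{lemma}\label{lem:W}
If $m\le\mu-\eps$, then $W:=\sup_{n\ge0}\exp\big(n\Kinf(\hat P_n,m)\big)$ satisfies
\[
\P(W>x)\le\frac1{\eps x}\quad\text{for all }x>0,\qquad\text{and}\qquad\E[W]\le w(\mu,m).
\]
\end{lemma}
\noindent(See Appendix~\ref{app:W} for the proof.)

\begin{lemma}\label{lem:V}
If $m<1$, then
\[
V:=\sup_{n\ge0}\,n\Big(\Kinf(P,m)-\frac{\eps}{1-m}-\Kinf(\hat P_n,m)\Big)
\]
is nonnegative and satisfies $\E[V]\le1/\eps$.
\end{lemma}
\noindent(See Appendix~\ref{app:V} for the proof.)

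\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $t\ge3$, let $\eps_t:=\kappa/\sqrt{\ln t}\in(0,1]$. Call a round $t\in\{K+1,\dots,T\}$ \emph{bad} if $U_1(t)<\md-\eps_t$, and \emph{good} otherwise.

\medskip\noindent\emph{Bad rounds.} Let $W_t$ be the variable of Lemma~\ref{lem:W} for the target stream of arm $1$ at level $\md-\eps_t\le\mu_1-\eps_t$. Let $W'$ be the one for its source stream at level $\md-L_1<\mu'_1$. These two variables are independent. By \eqref{eq:index} and the monotonicity of $\Kinf$, a bad round has $W_tW'>e^{\delta_t}=t\ln t$. Conditioning on $W'$, we get
\begin{equation}\label{eq:bad}
\E[\text{number of bad rounds}]\le\sum_{t=3}^T\frac{\E[W']}{\eps_t\,t\ln t}\le\frac C\kappa\sum_{t=3}^T\frac1{t\sqrt{\ln t}}\le\frac{2C}{\kappa}\sqrt{\ln T}.
\end{equation}

\noindent\emph{Good rounds.} Let $V$ and $V'$ be the variables of Lemma~\ref{lem:V}, with $\eps=\eps_T$, for the target stream of arm $a$ at level $\md$ and for its source stream at level $\md-L_a$. Suppose that $a$ is pulled in a good round $t$. Put $n:=N_a(t-1)$ and $\theta:=1/\sqrt{\ln t}\le1$. Since $(\eps_t+\eps_T)/(1-\md)\le\theta d_*/2$, Lemma~\ref{lem:shift} and the definitions of $V$ and $V'$ give
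\begin{align}
n\,\Kinf(\hat\nu_{a,n},\md-\eps_t)&\ge(1-\theta/2)\,nd-V,\label{eq:target}\\
N'_a\,\Kinf(\hat\nu'_{a,N'_a},\md-L_a-\eps_t)&\ge(1-\theta/2)\,N'_ad'-V'.\label{eq:source}
\end{align}
For \eqref{eq:source} we used $L_a\ge0$ and $d_*\le d'$ when $d'>0$; when $d'=0$ the inequality is trivial.

The left-hand sides add up to $I_a(t,\md-\eps_t)$. This is at most $\delta_t$ by \eqref{eq:index}, because $U_a(t)\ge U_1(t)\ge\md-\eps_t$. Using $(1-\theta/2)^{-1}\le1+\theta\le2$ and $\ln\ln t\le\sqrt{\ln t}$, we obtain
\[
nd+N'_ad'\le(1+\theta)(\delta_t+V+V')\le\ln T+3\sqrt{\ln T}+2(V+V').
\]
Distinct pulls of $a$ have distinct values of the positive integer $n$. So the number of good rounds in which $a$ is pulled is at most
\begin{equation}\label{eq:good}
\frac{(\ln T-N'_ad')_++3\sqrt{\ln T}+2(V+V')}{d}.
\end{equation}
By Lemma~\ref{lem:V}, $\E[V+V']\le2\sqrt{\ln T}/\kappa$. Adding the initial pull, \eqref{eq:bad} and the expectation of \eqref{eq:good} proves the theorem.
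\end{proof}

\subsection{Proof of Lemma~\ref{lem:W}}\label{app:W}

\begin{proof}
If $m\le0$, then $W=1$ and both claims hold. Let $m>0$, and define
\[
Z_j:=\frac{1-X_j}{1-m},\qquad R:=1+Z_1+Z_1Z_2+Z_1Z_2Z_3+\cdots.
\]
Summing a geometric series gives $\E[R]=(1-m)/(\mu-m)\le1/\eps$.

The $\sigma$-fields $\mathcal G_n:=\sigma(\hat P_n,X_{n+1},X_{n+2},\dots)$, $n\ge1$, are decreasing. For $0\le r\le n$, let $A_{n,r}$ be the average of $\prod_{j\in J}Z_j$ over the subsets $J\subset\{1,\dots,n\}$ of size $r$. Permuting $X_1,\dots,X_n$ preserves the law of the stream and every event of $\mathcal G_n$. So all these products have the same conditional expectation given $\mathcal G_n$. Their average is $\mathcal G_n$-measurable, and therefore
\[
A_{n,r}=\E[Z_1\cdots Z_r\mid\mathcal G_n]\le\E[R\mid\mathcal G_n].
\]
Apply Lemma~\ref{lem:dual} to $\hat P_n$ and expand the product. As the binomial weights sum to one,
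\begin{equation}\label{eq:dom}
e^{n\Kinf(\hat P_n,m)}=\max_{u\in[0,1]}\prod_{j=1}^n(1-u+uZ_j)=\max_{u\in[0,1]}\sum_{r=0}^n\binom nr u^r(1-u)^{n-r}A_{n,r}\le\E[R\mid\mathcal G_n].
\end{equation}
The term $n=0$ is covered by $R\ge1$. Thus $W\le\sup_n\E[R\mid\mathcal G_n]$, and Doob's first inequality gives the tail bound.

For the mean, take $p:=\mu/m>1$. Since $(1-X_1)^p\le1-X_1$, we have $\|Z_1\|_p\le(1-\mu)^{m/\mu}/(1-m)<1$. Doob's second inequality and Minkowski's inequality give
\[
\E[W]\le\frac p{p-1}\|R\|_p\le\frac p{p-1}\sum_{r\ge0}\|Z_1\|_p^r\le w(\mu,m).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}

\begin{proof}
The term $n=0$ shows that $V\ge0$, and $V=0$ if $m\le0$. Let $m>0$, $c:=1/(1-m)$ and $D:=\Kinf(P,m)$. Take a maximizer $u$ for $(P,m)$ in Lemma~\ref{lem:dual}, and put $\xi_j:=\ln(1-u+uc(1-X_j))$. Then $\E[\xi_1]=D$, $\E[e^{-\xi_1}]\le1$ and $e^{\xi_1}\le c$, so $\E[e^{|\xi_1|}]\le1+c$. Since $\eps\le1$, the exponential series gives $e^{-\eps y}\le1-\eps y+\eps^2(e^{|y|}-1)$ for all real $y$. Hence
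\[
\E[e^{-\eps\xi_1}]\le1-\eps D+c\eps^2\le e^{-\eps(D-c\eps)},
\]
and $F_n:=\exp\big(\eps\sum_{j\le n}(D-c\eps-\xi_j)\big)$ is a nonnegative supermartingale with $F_0=1$. Lemma~\ref{lem:dual} applied to $\hat P_n$ gives $n\Kinf(\hat P_n,m)\ge\sum_{j\le n}\xi_j$, so $e^{\eps V}\le\sup_nF_n$. By Ville's inequality, $\P(V>x)\le e^{-\eps x}$. Integrating over $x>0$ gives $\E[V]\le1/\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\begin{proof}
Define $\eps_t$, $W_t$, $V$ and the bad rounds as in Appendix~\ref{app:general}. For each source $i$, define $W^{(i)}$ and $V^{(i)}$ as $W'$ and $V'$ were defined there.

A bad round has $W_t\prod_iW^{(i)}>t\ln t$. The product over $i$ is independent of $W_t$ and has mean $\prod_i\E[W^{(i)}]\le C$, so \eqref{eq:bad} still holds.

If $a$ is pulled in a good round, then \eqref{eq:target} holds, and \eqref{eq:source} holds for each source. Adding these $M$ inequalities gives
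\[
nd+\sum_iN_a^{(i)}d^{(i)}\le\ln T+3\sqrt{\ln T}+2\Big(V+\sum_iV^{(i)}\Big).
\]
Count the possible values of $n$ as in \eqref{eq:good}, and use $\E[V+\sum_iV^{(i)}]\le M\sqrt{\ln T}/\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $d:=\Kinf(\nu_a,\mu_1)$ and $d':=\Kinf(\nu'_a,\mu_1-L_a)$. Fix $\gamma\in(0,1/2)$ and let $b:=d+\gamma$. Let $b':=d'+\gamma$ if $\mu'_a\le\mu_1-L_a$, and $b':=0$ otherwise.

\medskip\noindent\emph{An alternative instance.} We change only arm $a$, adjusting means by mixing as in \citet{PMRM26}. Choose $Q$ with mean above $\mu_1$ and $\KL(\nu_a,Q)<b$. For every $m>\mu_1$ close enough to $\mu_1$, some mixture $\tilde\nu_a$ of $Q$ and $\nu_a$ has mean $m$, and $\KL(\nu_a,\tilde\nu_a)<b$ by convexity. If $\mu'_a\le\mu_1-L_a$, the same construction gives $\tilde\nu'_a$ with mean $m-L_a$ and $\KL(\nu'_a,\tilde\nu'_a)<b'$. Otherwise take $\tilde\nu'_a:=\nu'_a$, and note that $\mu'_a-L_a\le\mu_a<m\le\mu'_a+L_a$ for $m$ close to $\mu_1$. In both cases the new pair is admissible and $a$ is its unique optimal arm. Write $\tilde\P$ and $\tilde\E$ for this pair, with the same two policies.

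\medskip\noindent\emph{Change of measure.} Let $S_n:=\sum_{j\le n}\ln\frac{d\nu_a}{d\tilde\nu_a}(X_{a,j})$, and define $S'_n$ likewise for the source stream, so that $S'_n=0$ when $b'=0$. By the strong law of large numbers,
\[
Y:=\sup_{n\ge0}(S_n-nb)+\sup_{n\ge0}(S'_n-nb')
\]
is finite $\P$-almost surely, and it does not depend on $T$. The likelihood ratio of $\P$ to $\tilde\P$ on the history of the $T'+T$ rounds is $\exp(S_{N_a(T)}+S'_{N'_a})$. On the event
\[
B:=\{bN_a(T)+b'N'_a\le(1-2\gamma)\ln T\},
\]
it is at most $T^{1-2\gamma}e^Y$. Splitting according to whether the ratio exceeds $T^{1-\gamma}$ gives
\[
\P(B)\le\P(Y>\gamma\ln T)+T^{1-\gamma}\,\tilde\P(B).
\]
For large $T$, the event $B$ implies $N_a(T)\le T/2$. Markov's inequality and consistency then give $\tilde\P(B)\le\frac2T\sum_{k\ne a}\tilde\E[N_k(T)]=o(T^{\gamma-1})$. Hence $\P(B)\to0$.

\medskip\noindent\emph{Taking expectations.} By the definition of $B$,
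\[
bN_a(T)\ge(\ln T-N'_ab')_+-(2\gamma+\mathbf 1_B)\ln T.
\]
If $b'=0$, then $d'=b'$. Otherwise, replacing $b'$ by $d'$ increases the positive part by at most $\gamma N'_a\mathbf 1(N'_ad'<\ln T)$. This has mean at most $\gamma\Gamma\ln T$ for large $T$, with $\Gamma$ independent of $\gamma$: take $\Gamma=1/d'$ if $d'>0$, and use the assumption on the boundary case if $d'=0$. In all cases,
\[
(d+\gamma)\,\E[N_a(T)]\ge\E\big[(\ln T-N'_ad')_+\big]-(2+\Gamma)\gamma\ln T-o(\ln T).
\]
The expectation on the right is at most $\ln T$, and $\gamma$ can be taken arbitrarily small. The theorem follows.
\end{proof}

\end{document}
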